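# A Dichotomy for Probabilistic Deduction in Tolerant Languages of Conditional Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the complexity of globally complete probabilistic deduction depends on the shapes of the conditional constraints and on the numbers allowed in them. We consider all languages with finitely many shapes over a finite domain that are *tolerant*: every admissible bound strictly between 0 and 1 may be weakened slightly. Queries are given by case distinctions into conjunctive events. For each such language, deduction is either solvable in polynomial time or NP-hard to approximate within some constant additive error. Hardness holds already for disjunctions of boundedly many conjunctive events. In the polynomial case, one technique always suffices: classical constraint solving combined with a local linear program. For propositional events and unrestricted bounds, we list the tractable languages explicitly. The proofs build on the dichotomy theorems for classical and valued constraint satisfaction.

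## 1. Introduction

Probabilistic knowledge usually narrows down a distribution without determining it. Suppose that a parcel is sorted by midnight with probability at least 0.80, and that a parcel sorted by midnight arrives the next day with probability at least 0.75. Then the probability of next-day arrival lies between 0.60 and 1, and neither bound can be improved. The two premises are *conditional constraints*. Computing the best entailed bounds is called *globally complete* probabilistic deduction.

The global approach to this problem solves a linear program with one unknown for each possible world, usually by column generation (Georgakopoulos et al., 1988; Jaumard et al., 1991). It is complete, but the program has exponential size. The local approach applies inference rules to a few constraints at a time (Frisch & Haddawy, 1994). It generally misses the best bounds (Lukasiewicz, 1998).

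Lukasiewicz (1999) showed that deduction is NP-hard even for conditional constraints over basic events. He gave efficient and complete techniques for constraints that form a tree, and he doubted that inference rules could reach much further. Other tractable cases restrict the way in which constraints overlap (Andersen & Pretolani, 2001), admit only probabilities of single variables (Potyka, 2018), or exploit submodularity (Natarajan et al., 2023).

These results leave open which kinds of conditional constraints can be combined freely without losing efficient and complete deduction, and how local such deduction can be. In classical logic, the corresponding classification is due to Schaefer (1978). Bulatov (2017) and Zhuk (2020) extended it to all finite domains. Thapper and Živný (2016), Kozik and Ochremiak (2015), and Kolmogorov et al. (2017) obtained its counterpart for optimization. All these theorems concern the search for one world. Probabilistic deduction concerns distributions over worlds.

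Our main contribution is a dichotomy for probabilistic deduction. It covers every tolerant language with finitely many shapes over a finite domain, for queries given by case distinctions. Either deduction is NP-hard, or it can be done in polynomial time by classical constraint solving and a *local* linear program. Within each case of the query, this program links different constraints only through the distributions of single variables. Thus, unless P = NP, it is globally complete for every such language in which any efficient technique is. Moreover, one example on which it fails proves the language NP-hard.

As a second contribution, we determine the tractable languages for propositional events and unrestricted bounds. They form five families.

The proof rests on the following idea. An optimal dual solution uses only constraints that an optimal model meets with equality. We attach a finite optimization language to these constraints. If all languages that arise in this way are easy, then dual solutions remain valid for the local program. If one of them is hard, then the model can serve as a background. A query fixes this background on almost all of the probability mass, and small changes of the bounds pose a hard problem on the rest.

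Section 2 states the problem and the main theorem. Section 3 studies the worlds that a knowledge base leaves possible. Section 4 proves the dichotomy and gives the propositional classification. Section 5 compares the result with column generation, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Formulating the Classification Problem

### 2.1 Probabilistic Knowledge

Fix a finite domain $D$ with $|D|\ge 2$. A *world* over a finite set $V$ of variables is a map $V\to D$, and an *event* is a set of worlds. For $D=\{0,1\}$, the variables are basic events. A *conjunctive event* prescribes the values of some variables. In particular, it may contain negated basic events, and the true event $\top$ is conjunctive.

For a distribution $Pr$ on worlds, $Pr(G)$ is the probability of an event $G$, and $Pr(f)$ is the expectation of a function $f$. The distribution satisfies $(H|G)[l,u]$ iff
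$$l\cdot Pr(G)\le Pr(GH)\le u\cdot Pr(G).$$
This is equivalent to satisfying both $(H|G)[l,1]$ and $(\overline H|G)[1-u,1]$. We therefore work with lower bounds only.

A *shape* is a pair $(T,F)$ of disjoint subsets of $D^k$, where $k\ge1$. The tuples in $T$ verify the conditional, and those in $F$ falsify it. A *rule* is a shape with a rational *bound* $l\in(0,1]$. A *constraint* applies a rule to $k$ variables, which need not be distinct. A *knowledge base* $KB$ is a finite list of constraints.

For constraint $i$, let $S_i$ be its set of variables, $l_i$ its bound, and $T_i,F_i$ its verifying and falsifying events. Put
$$G_i=T_i\cup F_i,\qquad f_i=\mathbf 1_{T_i}-l_i\mathbf 1_{G_i}.$$
A *model* of $KB$ is a distribution with $Pr(f_i)\ge0$ for all $i$.

A *case distinction* is a list $C_1,\dots,C_m$ of conjunctive events that partition the worlds. A *query* $(Q|E)$ consists of a case distinction and two unions of cases $Q$ and $E$. Its *tight answer* is the infimum and the supremum of $Pr(Q|E)$ over all models with $Pr(E)>0$. These are taken to be 1 and 0 if there is no such model.

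The complement of a conjunctive event splits into at most $|V|\,|D|$ conjunctive events. Hence, Boolean combinations of a bounded number of conjunctive events have case distinctions of polynomial size. This includes all conjunctive queries considered by Lukasiewicz (1999).

### 2.2 Languages

A *language* $\Gamma$ is a set of rules with finitely many shapes. It is *tolerant* iff for each rule in $\Gamma$ with a bound $l<1$, there is some $\delta>0$ such that $\Gamma$ contains the same shape with every rational bound in $(l-\delta,l)$. It is *full* iff each of its shapes occurs with all rational bounds in $(0,1]$.

Full languages describe the usual setting, in which the numbers are arbitrary. They are tolerant. A tolerant language may also confine each shape to a very narrow range of bounds, or to the bound 1.

The deduction problem for $\Gamma$ asks for the tight answer to a query, given a knowledge base over $\Gamma$. Numbers are written in binary.

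### 2.3 Motivating Example

Consider constraints $(A\overline B|\top)[l,1]$, which say that $A$ holds without $B$ with probability at least $l$. A tolerant language with only this shape is tractable if all its bounds exceed $1/2$, and it is NP-hard otherwise (see Section 5). So a classification must take the numbers into account as well as the shapes.

### 2.4 Computational Complexity

**Theorem 2.1** *For every tolerant language $\Gamma$, one of the following holds.*

*a) Satisfiability is decidable, and tight answers are computable, in polynomial time. For satisfiable knowledge bases, the local linear program of Section 4.1 yields the tight answers.*

*b) There are a finite language $\Gamma_0\subseteq\Gamma$ and constants $N$ and $\gamma>0$ for which the following problem is NP-hard. Given a knowledge base over $\Gamma_0$ and a disjunction $Q$ of at most $N$ conjunctive events, distinguish whether the tight upper bound for $(Q|\top)$ is $1$ or at most $1-\gamma$.*

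**Proof.** Combine Theorems 4.2, 4.3, and 4.4 below. □

In case b), deciding whether a knowledge base entails given bounds for a query is coNP-complete. Membership in coNP follows from the existence of small models (Fagin et al., 1990).

For finitely many fixed numbers, we get a dichotomy up to arbitrarily small changes of these numbers.

**Corollary 2.2** *Let $\Gamma$ be a finite language. Either deduction for $\Gamma$ is in polynomial time, or for every $\delta>0$, it is NP-hard for some finite language each of whose rules arises from a rule of $\Gamma$ by lowering its bound by less than $\delta$.*

**Proof.** For each rule with a bound $l<1$, add all positive rational bounds in $(l-\delta,l)$. The resulting language is tolerant, so Theorem 2.1 applies to it. □

## 3. Probabilistic Satisfiability

The *support* of a knowledge base consists of the worlds that have positive probability in some model. If there is a model, then averaging the vertices of the polytope of models gives a rational model with exactly this support.

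For small rational $\delta>0$, let $KB^\delta$ arise from $KB$ by lowering each bound $l_i<1$ by $\delta$. This replaces $f_i$ by $f_i^\delta=f_i+\delta\mathbf 1_{G_i}$. For $l_i=1$, put $f_i^\delta=f_i$.

As $\delta$ decreases, the support of $KB^\delta$ can only shrink, so it is eventually constant. We call its final value the *stable support* $X=X(KB)$. It contains the support of $KB$. By compactness, it is nonempty iff $KB$ is satisfiable. Also, $X(KB^\delta)=X(KB)$ for all small $\delta$.

Let $R_i$ and $D_v$ be the projections of $X$ to $S_i$ and to the variable $v$. Constraint $i$ is *active* iff $F_i\cap X\ne\emptyset$. An active constraint has $l_i<1$ and $T_i\neq\emptyset$. An inactive constraint holds in every distribution on $X$.

**Lemma 3.1** *Let $KB$ be satisfiable.*

*a) For all small $\delta$, there is a rational model $\nu_0$ of $KB^\delta$ with support $X$ and with $\nu_0(f_i^\delta)>0$ for all active $i$.*

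*b) A world belongs to $X$ iff its restriction to $S_i$ belongs to $R_i$ for all $i$.*

**Proof.** a) Take a rational model $\nu_0$ of $KB^{\delta/2}$ with support $X$. For active $i$, we have $\nu_0(f_i^\delta)\ge\frac\delta2\nu_0(G_i)>0$.

b) A world that satisfies all $R_i$ falsifies no inactive constraint. Mixing it into $\nu_0$ with a small weight therefore gives a model of $KB^\delta$. The converse is immediate. □

So $X$ is the solution set of a classical constraint problem. We next give a condition under which such problems can be solved.

A *Siggers operation* is a 4-ary operation $s$ with $s(a,a,a,a)=a$ and $s(a,r,e,a)=s(r,a,r,e)$ for all $a,r,e$. An operation *preserves* a relation iff applying it coordinatewise to tuples of the relation always gives a tuple of the relation. A *Siggers family* consists of one Siggers operation $s_v$ on each $D_v$, such that every $R_i$ is preserved when $s_v$ is used in coordinate $v$.

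**Lemma 3.2** *Fix $D$ and $k$. Suppose that we are given nonempty sets $D_v\subseteq D$, relations $R_i$ over them on at most $k$ variables each, and a conjunctive event $C$. If a Siggers family exists, then we can decide in polynomial time whether $C$ contains a solution. The family need not be given.*

**Proof.** See Appendix A. □

## 4. Probabilistic Deduction

### 4.1 The Local Linear Program

Let $KB$ be satisfiable, and let $C_1,\dots,C_m$ be a case distinction. Let $D_{c,v}$ be the set of values that $v$ takes in $X\cap C_c$. The *local linear program* has the following nonnegative unknowns:

- $p_c$ for each case, with $p_c=0$ if $X\cap C_c=\emptyset$;
- $p_{c,v}(d)$ for each $d\in D_{c,v}$;
- $p_{c,i}(r)$ for each $r\in R_i$ with $r(v)\in D_{c,v}$ for all $v\in S_i$.

They are subject to
$$
\sum_c p_c=1,\qquad \sum_d p_{c,v}(d)=p_c,\qquad \sum_{r:\,r(v)=d}p_{c,i}(r)=p_{c,v}(d)\quad(v\in S_i),
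$$
$$
\sum_c\sum_r f_i(r)\,p_{c,i}(r)\ge0\quad\text{for all } i. \tag{1}
$$

The program has polynomial size. Every model gives a solution with $p_c=Pr(C_c)$. We call the program *globally complete* iff, conversely, the vector $(p_c)$ of every solution comes from a model.

In that case, the program yields the tight answer to $(Q|E)$. All conditions except $\sum_c p_c=1$ are homogeneous. So we may replace this one by $\sum_{C_c\subseteq E}p_c=1$, and then minimize and maximize $\sum_{C_c\subseteq QE}p_c$.

### 4.2 Tame Languages

We first recall what we need about valued constraints, written for maximization.

A *valued language* $\Delta$ on a finite set $A$ is a finite set of functions $A^r\to\mathbb Q\cup\{-\infty\}$ of various arities. A relation is identified with the function that is 0 on it and $-\infty$ elsewhere. An *instance* is a sum of *terms*. Each term applies a function of $\Delta$ to some variables and has a positive rational weight. An assignment is *feasible* iff its value is finite.

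A *local solution* of a feasible instance gives each variable a distribution on the values that it takes in feasible assignments. It also gives each term a distribution on tuples with these marginals. Its value is the weighted sum of the expected values of the terms.

A *fractional polymorphism* of arity $t$ is a random operation $g:A^t\to A$ with
$$\mathbb E\,\varphi(g(y_1,\dots,y_t))\ge\tfrac1t\bigl(\varphi(y_1)+\dots+\varphi(y_t)\bigr)$$
for all $\varphi\in\Delta$ and all tuples $y_1,\dots,y_t$. It is *cyclic* iff $t\ge2$ and $g$ is always invariant under cyclic shifts of its arguments.

**Fact 4.1** *Let $\Delta$ contain all singletons $\{a\}$ and, for each of its functions, the relation on which that function is finite.*

*a) Suppose that $\Delta$ has a cyclic fractional polymorphism. Then no local solution of a feasible instance has a value above the optimum. Moreover, a Siggers operation preserves all relations of $\Delta$.*

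*b) Otherwise, there are disjoint nonempty sets $B_0,B_1\subseteq A$ with the following property. For every nonempty $S\subseteq\{0,1\}^r$, the relation $\bigcup_{s\in S}B_{s_1}\times\dots\times B_{s_r}$ is a projection of the set of optimal assignments of a feasible instance.*

The first claim in a) is the main theorem of Kolmogorov et al. (2017). The second follows from Kearnes et al. (2014), since an idempotent cyclic operation is a Taylor operation.

Part b) combines three known results. The operations that occur in fractional polymorphisms form an idempotent clone without a Taylor operation (Kozik & Ochremiak, 2015). This clone acts by projections on a two-element quotient $\{B_0,B_1\}$ of an invariant subset (Bulatov & Jeavons, 2001). Finally, its nonempty invariant relations are projections of sets of optimal assignments (Fulla & Živný, 2016; Thapper & Živný, 2017).

We now return to conditional constraints. A *configuration* of $\Gamma$ is a triple $(K,\delta,\nu)$ such that:

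1. $K$ is a knowledge base over $\Gamma$, and $\delta>0$ is rational.
2. Changing any bound $l_i<1$ of $K$ by a rational amount of at most $\delta$, in either direction, gives a rule of $\Gamma$ with a bound in $(0,1)$.
3. $\nu$ is a rational model of $K$ whose support is the support of $K^\delta$.

The support of $\nu$ is then $X(K)$. Constraint $i$ is *binding* iff it is active and $\nu(f_i)=0$.

The valued language $\Delta(K,\nu)$ lives on the disjoint union of the sets $D_v$. We call the copy of $D_v$ the *sort* $v$. The language contains:

- all singletons and all sorts, as unary relations;
- every $R_i$, as a relation between the sorts in $S_i$;
- for every binding $i$, the function that equals $f_i$ on $R_i$ and $-\infty$ elsewhere.

Giving each variable its own sort is the lifting construction of Kolmogorov et al. (2015).

We call $\Gamma$ *tame* iff $\Delta(K,\nu)$ has a cyclic fractional polymorphism for every configuration.

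### 4.3 Global Completeness

**Theorem 4.2** *Let $\Gamma$ be tolerant and tame. The local linear program is globally complete for every satisfiable knowledge base over $\Gamma$ and every case distinction.*

**Proof.** The vectors $(Pr(C_c))$ of models form a rational polytope. So let $p$ be a solution of the local program, and let $q_1,\dots,q_m$ be rational. Define $q(w)=q_c$ for $w\in C_c$. It suffices to find a model with $Pr(q)\ge\sum_c q_cp_c$.

Choose rational $\delta,\eta>0$. Let $\delta$ be so small that $KB^{\delta'}$ is over $\Gamma$ and has support $X$ for all rational $\delta'\in(0,2\delta]$. Take $\nu_0$ from Lemma 3.1. Maximize $\mu(q)$ over all distributions $\mu$ on $X$, subject to
$$\mu(f_i^\delta)+\eta\,\nu_0(f_i^\delta)\ge0\quad\text{for all active } i.$$
This linear program is feasible, as $\mu=\nu_0$ shows. Let $\mu$ be a rational optimal solution, with rational dual multipliers $\lambda_i\ge0$. By duality,
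$$
\mu(q)=\max_{w\in X}\Bigl(q+\sum_i\lambda_if_i^\delta\Bigr)(w)+\eta\sum_i\lambda_i\nu_0(f_i^\delta)\ \ge\ \max_{w\in X}\Bigl(q+\sum_i\lambda_if_i^\delta\Bigr)(w). \tag{2}
$$

Put $\nu=(\mu+\eta\nu_0)/(1+\eta)$. Then $(KB^\delta,\delta,\nu)$ is a configuration. By complementary slackness, every $i$ with $\lambda_i>0$ is binding.

Fix a case with $p_c>0$. By Lemma 3.1 b), maximizing $\sum_i\lambda_if_i^\delta$ over $X\cap C_c$ is a feasible instance of $\Delta(KB^\delta,\nu)$. The unknowns of this case, divided by $p_c$, form a local solution of that instance. Fact 4.1 a) gives
$$
\sum_i\lambda_i\sum_r f_i^\delta(r)\,p_{c,i}(r)\le p_c\max_{w\in X\cap C_c}\sum_i\lambda_if_i^\delta(w).
$$
Add $q_cp_c$ to both sides and sum over these cases. By (1), $f_i^\delta\ge f_i$, and (2), we obtain $\sum_cq_cp_c\le\mu(q)$.

Now let $\delta$ and $\eta$ tend to 0. Along a subsequence, $\mu$ and $\nu$ converge to the same distribution $Pr$. It is a model of $KB$, since $\nu$ is a model of $KB^\delta$, and it satisfies $Pr(q)\ge\sum_cq_cp_c$. □

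### 4.4 The Dichotomy

To write down the local program, we need the relations $R_i$ and the sets $D_{c,v}$. We compute them by adding one constraint at a time.

**Theorem 4.3** *For every tolerant and tame language, satisfiability is decidable, and tight answers are computable, in polynomial time.*

**Proof.** Let $KB_j$ consist of the first $j$ constraints. Assume that $KB_j$ is satisfiable and that we know the projections $R_i$ of $X(KB_j)$ for $i\le j$. This holds for $j=0$.

For small $\delta$, Lemma 3.1 a) gives a configuration $(KB_j^\delta,\delta,\nu_0)$ with these relations. Restricting the Siggers operation of Fact 4.1 a) to the sorts gives a Siggers family. By Lemmata 3.1 b) and 3.2, we can test whether $X(KB_j)$ meets a given conjunctive event. Hence, we can write down the local program of $KB_j$ for any case distinction. The program of $KB_j^\delta$ for small $\delta$ differs from it only in the coefficients of (1).

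For each $i\le j+1$, take as cases all assignments to $S_i\cup S_{j+1}$. Constraint $j+1$ of $KB^\delta$ is a linear inequality in the probabilities of these cases. Add it to the local program of $KB_j^\delta$. By Theorem 4.2, for all small $\delta$, the resulting system describes exactly the case probabilities of the models of $KB_{j+1}^\delta$. Thus, a case meets $X(KB_{j+1})$ iff the system has a solution with $p_c>0$ for all small $\delta$.

This can be decided in polynomial time. Solvability of a system of weak and strict linear inequalities depends only on the signs of the minors of its augmented matrix. Here, the minors are polynomials in $\delta$ of polynomial degree and coefficient size. By Cauchy's root bound, their signs are constant on $(0,\delta_0]$ for a computable $\delta_0$ with polynomially many bits. So we solve the system for $\delta=\delta_0$.

If no case meets $X(KB_{j+1})$, then $KB$ is unsatisfiable. Otherwise, we have found the new projections and continue. After the last constraint, we answer the query as in Section 4.1. □

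**Theorem 4.4** *If a language is not tame, then Theorem 2.1 b) holds for it.*

**Proof.** See Appendix B. □

**Corollary 4.5** *If the local linear program is not globally complete for some satisfiable knowledge base over a tolerant language and some case distinction, then deduction for this language is NP-hard.*

**Proof.** The language is not tame by Theorem 4.2. Apply Theorem 4.4. □

### 4.5 Propositional Events

Let $D=\{0,1\}$. Shapes with $F=\emptyset$ impose no restriction, and we ignore them. Any other shape is *logical* if $T=\emptyset$, and *uncertain* otherwise. A constraint with a logical shape says that the complement $\overline F$ holds with certainty. We call these complements the *logical relations* of the language.

A function $\varphi$ is *supermodular* iff $\varphi(a\wedge b)+\varphi(a\vee b)\ge\varphi(a)+\varphi(b)$ for all $a,b$.

**Theorem 4.6** *Let $\Gamma$ be a full language over $\{0,1\}$. Deduction is in polynomial time in each of the following cases. Otherwise, Theorem 2.1 b) holds.*

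1. *There is no uncertain shape, and the logical relations are all Horn, all dual Horn, all bijunctive, or all affine.*
2. *In every uncertain shape, $T$ is upward closed and $F$ is downward closed. The logical relations are closed under $\vee$.*
3. *In every uncertain shape, $T$ is downward closed and $F$ is upward closed. The logical relations are closed under $\wedge$.*
4. *In every uncertain shape, $\mathbf 1_T$ and $-\mathbf 1_F$ are supermodular. The logical relations are closed under $\wedge$ and $\vee$.*
5. *Every uncertain shape expresses $(B|\top)$ or $(\overline B|\top)$ for one of its arguments $B$. The logical relations are conjunctions of literals, equalities, and disequalities.*

**Proof.** See Appendix C. □

For example, family 4 allows any combination of constraints $(B_1\cdots B_k|A)[l,1]$ and $(A|\top)[l,u]$, with no restriction on the underlying graph.

## 5. Comparison with Column Generation

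Column generation repeatedly solves a *pricing problem*: maximize $\sum_i\lambda_if_i$ over the worlds. If pricing is easy, then so is deduction, by the ellipsoid method. This is how the five families of Theorem 4.6 are solved. They correspond to the tractable Boolean valued languages with constants (Cohen et al., 2006). The new content of that theorem is that there are no further families, unless P = NP.

For general tolerant languages, hardness of pricing is not the right criterion. Consider again the shape $(A\overline B|\top)$. Its pricing problem is the NP-hard maximum directed cut problem, whatever the bounds are.

Suppose that all bounds exceed $1/2$. A basic event in the first position then has probability above $1/2$, and one in the second position has probability below $1/2$. If some basic event occurs in both positions, the knowledge base is unsatisfiable. Otherwise, negating all basic events in second positions leads to family 4. So deduction is tractable.

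Suppose instead that some bound is at most $1/2$. By tolerance, there is a rational $l<1/2$ such that all nearby rational bounds are allowed. Choose an odd $n\geq3$ with $(n-1)/(2n)>l$. Take the constraints $(A_t\overline{A_{t+1}}|\top)[l,1]$ around a cycle of length $n$.

A world verifies at most $(n-1)/2$ of these constraints, and this number is attained. Mix the rotations of a best world, the all-false world, and the uniform distribution, so that the mixture has full support and verifies each constraint with probability exactly $l$. This gives a configuration in which all constraints are binding. A local solution verifies $n/2$ constraints in expectation, by mixing $10$ and $01$ equally on each. So the language is not tame, by Fact 4.1 a), and deduction is NP-hard.

## 6. Summary and Conclusions

For tolerant languages and queries given by case distinctions, globally complete deduction is either in polynomial time or NP-hard. In the polynomial case, classical constraint solving and a local linear program suffice. This program is not a system of inference rules. It does, however, combine locality with global completeness, as Lukasiewicz (1999) sought to do, in every such language that is tractable, assuming P ≠ NP.

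The result has three limits. First, for isolated numerical bounds, we have proved only Corollary 2.2. Second, we do not know whether tameness is decidable in general. Third, narrower queries can have more tractable languages. For example, the constraints $(B|A)[0,u]$ form a hard language by Theorem 4.6. Yet queries about boundedly many basic events are easy for it, since all other basic events may be made false.

## Appendix A. Proof for Section 3

We use the theorem of Bulatov (2017) and Zhuk (2020): for a fixed finite set of relations on a finite domain that is preserved by a Siggers operation, constraint satisfaction is in polynomial time.

**Proof of Lemma 3.2.** Assume first that a Siggers family is known. There are finitely many pairs $(D',s)$ with $\emptyset\ne D'\subseteq D$ and a Siggers operation $s$ on $D'$. Their direct product is a fixed finite set with a Siggers operation.

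Let each variable $v$ range over this product, and let the constraints refer only to its factor $(D_v,s_v)$. All resulting relations are preserved by the product operation. So are equalities between variables with the same factor, and constraints that prescribe a value. Their arities are bounded, so they come from a fixed finite set, and the cited theorem applies. By prescribing values one at a time, we can also find a solution.

It remains to find a family. For no relations, take each $s_v$ to be the maximum in a linear order. Suppose that we know a family for $R_1,\dots,R_{j-1}$. We describe all such families by an indicator problem in the sense of Jeavons et al. (1997).

This problem has an unknown $s_v(a)$ with values in $D_v$ for each $v$ and each $a\in D_v^4$. The Siggers identities prescribe some values and some equalities. For $i<j$, any four tuples of $R_i$ impose one constraint $R_i$ on the corresponding unknowns. The problem has polynomial size, and the known family lets us solve it.

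Now enumerate all choices of operations $s_v$, for $v\in S_j$, that preserve $R_j$. Their number is bounded in terms of $D$ and $k$. For each choice, prescribe the corresponding unknowns and solve the indicator problem. Some choice succeeds, since a family for all relations exists. This gives a family for $R_1,\dots,R_j$. □

## Appendix B. Proof for Section 4.4

We reduce from graph coloring. There is a constant $\gamma_0>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves more than a fraction $\gamma_0$ of the edges monochromatic (Petrank, 1994).

The next lemma lets a query divide the probability mass into equal parts.

**Lemma B.1** *Let $(T,F)$ be a shape with $T,F\neq\emptyset$. Let $0<l<1$, and let $N$ and $lN$ be positive integers. There are a knowledge base $M$, using only this shape with the bound $l$, and distinct worlds $z_1,\dots,z_N$ over its variables such that:*

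*a) The uniform distribution on $z_1,\dots,z_N$ is a model of $M$.*

*b) Along any sequence of models with $Pr(\{z_1,\dots,z_N\})\to1$, each $Pr(z_n)$ tends to $1/N$.*

**Proof.** Take one variable for every map $g:\{1,\dots,N\}\to D$, and let it have the value $g(n)$ in $z_n$. Fix $a\in T$ and $b\in F$. For each set $Y\subseteq\{1,\dots,N\}$ of size $lN$, some tuple of variables equals $a$ in $z_n$ for $n\in Y$, and equals $b$ in $z_n$ for $n\notin Y$. Apply the rule to this tuple.

On distributions over $z_1,\dots,z_N$, these constraints say that each such $Y$ has mass at least $l$. This proves a). The average mass of these sets is $l$, so all of them have mass exactly $l$. Since $0<lN<N$, exchanging one element of $Y$ shows that the distribution is uniform. Claim b) follows by compactness. □

**Proof of Theorem 4.4.** Let $(K,\delta,\nu)$ be a configuration such that $\Delta=\Delta(K,\nu)$ has no cyclic fractional polymorphism. Let $X$ be the support of $\nu$. All constants below are independent of the input graph.

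*The edge gadget.* Encode the three colors by the unit vectors of $\{0,1\}^3$. Let $S\subseteq\{0,1\}^6$ consist of the six pairs of different colors. Fact 4.1 b) gives an instance $I$ with six *terminal* variables whose optimal assignments encode exactly $S$.

The terminals are distinct, since no two coordinates of $S$ always agree. Each occurs in a term, since changing one coordinate of a tuple of $S$ leads outside $S$. Delete all variables that occur in no term. Every function of $\Delta$ is finite only on tuples of prescribed sorts, so each remaining variable $u$ has one sort $h(u)$. All terminals have the same sort, because each takes all values in $B_0\cup B_1$. From now on, we regard the values as elements of $D$.

Fix one representative of $B_0$ and one of $B_1$. For each pair of different colors, fix an optimal assignment that encodes it by these representatives. Let $\pi$ be the uniform distribution on these six assignments.

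Call a term *numerical* iff it comes from a binding constraint. The value of a feasible assignment is $\sum_j\lambda_jf_j$, where $j$ ranges over the numerical terms. Put $\Lambda=\sum_j\lambda_j$. Choose $\theta>0$ such that every feasible assignment that is not optimal misses the optimum by at least $\theta$.

Given a graph without isolated nodes, introduce three variables for each node. Orient each edge, and attach a copy of $I$ to the variables of its endpoints, with fresh nonterminal variables. Let $C$ be the conjunctive event given by all singleton terms. These terms are consistent, since none concerns a terminal.

*Guards.* For every term that is not a singleton, add a copy of $K^\delta$. In this copy, the variables of the term stand for their sorts, and all other variables are fresh. Extend $h$ to the fresh variables in the obvious way.

The support of $K^\delta$ is $X$. Hence, in a model of the guards, each world in $C$ with positive probability is feasible for all copies of $I$. Conversely, every assignment that is feasible for all copies extends to a world in $C$ that lies in $X$ on every guard.

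Suppose that $K$ has no active constraint. Then there are no numerical terms, and every feasible assignment is optimal. The guards admit $Pr(C)=1$ if the graph is 3-colorable, and they entail $Pr(C)=0$ otherwise. This proves the theorem in that case. So assume from now on that $K$ has an active constraint.

*Tests.* Let $\hat\nu$ be the distribution of the world $w\circ h$, where $w$ is drawn from $\nu$. This is the background. For rational $\varepsilon\in(0,1/2]$, consider the distribution
$$\rho=(1-\varepsilon)\hat\nu+\varepsilon\pi$$
on the variables of $I$.

Each numerical term $j$ is a copy of a constraint of $K$, with events $T_j,G_j$ and bound $l_j$. In every copy of $I$, add this constraint with the new bound
$$l_j'=\rho(T_j)/\rho(G_j).$$
We call it a *test* and denote its function by $f_j'$. By construction, $\rho(f_j')=0$. Since $\hat\nu(f_j)=0$ and $\hat\nu(G_j)>0$,
$$|l_j'-l_j|=\varepsilon\,|\pi(f_j)|/\rho(G_j)\le\beta\varepsilon$$
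for a constant $\beta$ that does not depend on $\varepsilon$. Fix $\varepsilon$ so small that
$$
\beta\varepsilon\le\delta,\qquad \Lambda(\beta+1)\varepsilon\le\theta\gamma_0,\qquad \varepsilon\le(1-\varepsilon)\,\delta\,\nu(G_i)\ \text{ for all active } i. \tag{3}
$$
By the first inequality, the tests use rules of $\Gamma$.

*The query.* Apply Lemma B.1 to the rule of an active constraint. Choose $N$ such that $\varepsilon N$ and all numbers $(1-\varepsilon)\nu(w)N$ are also integers. Add $M$ on fresh variables.

For each $w\in X$, reserve $(1-\varepsilon)\nu(w)N$ indices $n$, and put $Q_n=z_n\wedge(w\circ h)$ for them. For the remaining $\varepsilon N$ indices, put $Q_n=z_n\wedge C$. Let $Q=Q_1\vee\dots\vee Q_N$.

The knowledge base consists of the guards, the tests, and $M$. It is constructed in polynomial time from a fixed finite set of rules.

*Colorable graphs.* Take a proper coloring and permute its colors uniformly at random. Use the six fixed assignments on the copies of $I$, and extend them to the guards. This gives a distribution $\mu$ on $C$ that equals $\pi$ on each copy of $I$.

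Now choose $n$ uniformly and use $z_n$ on the variables of $M$. On the other variables, use $w\circ h$ if $n$ is reserved for $w$, and use $\mu$ otherwise. Then $Pr(Q)=1$, $M$ is satisfied, and all tests hold with equality.

On a guard, the distribution is $(1-\varepsilon)\nu+\varepsilon\mu'$ for some $\mu'$ on $X$. Its inactive constraints hold automatically. Its active constraints hold by (3), because $\nu(f_i^\delta)\ge\delta\nu(G_i)$ and $\mu'(f_i^\delta)\ge-1$. So the tight upper bound is 1.

*The converse.* By Lemma B.1 b), there is a rational constant $\gamma>0$ such that every model with $Pr(Q)\ge1-\gamma$ satisfies
$$Pr(\overline Q)+\sum_n\bigl|Pr(Q_n)-1/N\bigr|\le\varepsilon^2 .$$
Here we use that $Q_n$ implies $z_n$, and that the differences $Pr(z_n)-Pr(Q_n)$ sum to at most $\gamma$.

Take such a model. Let $\mu$ be its conditional distribution on the union of the $Q_n$ with unreserved $n$. Outside the variables of $M$, the model has $\ell_1$-distance at most $\varepsilon^2$ from $(1-\varepsilon)\hat\nu+\varepsilon\mu$. Comparing each test with $\rho(f_j')=0$ gives $\mu(f_j')\ge\pi(f_j')-\varepsilon$. Therefore,
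$$\mu(f_j)\ge\pi(f_j)-(\beta+1)\varepsilon .$$

Under $\mu$, each copy of $I$ is thus always feasible, and its expected value misses the optimum by at most $\Lambda(\beta+1)\varepsilon$. By (3), it fails to be optimal with probability at most $\gamma_0$.

Hence, some world is optimal on all but a fraction $\gamma_0$ of the copies. Give each node the color that its variables encode in this world, or any color if they encode none. At most a fraction $\gamma_0$ of the edges is monochromatic. □

## Appendix C. Proof for Section 4.5

**Proof of Theorem 4.6.** *The five families.* Let $W$ be the set of worlds that satisfy all constraints with logical shapes. By duality, the tight upper bound for $(Q|E)$ is the least $t$ for which there are $\lambda_i\ge0$ with
$$\mathbf 1_{QE}+\sum_i\lambda_if_i\le t\,\mathbf 1_E\quad\text{on } W,$$
where $i$ ranges over the constraints with uncertain shapes. This program is unbounded iff no model has $Pr(E)>0$. Lower bounds are obtained by complementing $Q$.

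By the ellipsoid method (Grötschel et al., 1988), it suffices to maximize $\sum_i\lambda_if_i$ over $W\cap C$ for a conjunctive event $C$. In family 1, this is a tractable satisfiability problem. In families 2 and 3, the greatest and the least solution, respectively, are optimal. In family 4, we maximize a supermodular function over a lattice given by implications, which takes polynomial time (Grötschel et al., 1988). In family 5, each connected component of the logical constraints has at most two solutions, and the components can be treated separately.

*Preparations for hardness.* If there is no uncertain shape, then we apply Schaefer's theorem with constants, using a conjunctive query to supply the constants. So assume that $\Gamma$ is tame and has an uncertain shape. By Theorem 4.4, it suffices to show that $\Gamma$ belongs to one of the families 2 to 5.

Configurations of a full language are easy to construct. Take constraints with logical shapes and a nonempty solution set $X$, and take a rational distribution $\nu$ with support $X$. Add any applications of uncertain shapes with $\nu(T_i),\nu(F_i)>0$, using the bounds $\nu(T_i)/\nu(G_i)$. For small $\delta$, this is a configuration in which all added constraints are binding. By tameness, no local solution beats the optimum, however we weight these constraints and prescribe values.

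Call a relation *definable* iff it is obtained from the logical relations, equality, and constants by conjunction and existential quantification. In a configuration, we represent each constant by a fresh variable. Its value is prescribed only in the valued instance.

Order the tuples of a shape by their status: falsifying, neither, verifying. In an uncertain shape, changing some coordinate of some tuple from 0 to 1 changes the status. Put a variable $x$ in this coordinate and fresh variables with prescribed values in the others. The resulting term is a *reward* for $x=1$ if the status rises, and for $x=0$ if it falls. This holds for every bound in $(0,1)$, and the size of the reward is set by its weight. If disequality is definable, then both rewards are available through a negated copy of $x$.

Two combinations contradict tameness.

(i) *The relation $\neg(x\wedge y)$ is definable, and 1 can be rewarded.* Impose the relation on a triangle, and give a reward of 1 to each node with value 1. The optimum is 1. Mixing $10$ and $01$ on every edge gives a local solution of value $3/2$. The same argument applies to $x\vee y$ with rewards for 0.

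(ii) *The relation $e=x\oplus y$ is definable, and 1 can be rewarded.* Impose it on the edges of a triangle, and reward the three variables $e$. The optimum is 2, while the same mixtures have value 3.

We also use two facts about definability. If a logical relation is not closed under $\vee$, then $\neg(x\wedge y)$ or disequality is definable, and dually for $\wedge$. If disequality is definable, then either the logical relations are as in family 5, or one of $\neg(x\wedge y)$ and $e=x\oplus y$ is definable (Post, 1941; Schaefer, 1978).

Suppose that only 1 can be rewarded. Then the status never falls, and disequality is not definable. By (i), the logical relations are closed under $\vee$. This is family 2. Dually, we get family 3 if only 0 can be rewarded.

So suppose that both rewards are available. By (i) and (ii), the logical relations are as in family 5 if disequality is definable, and as in family 4 otherwise. It remains to examine the uncertain shapes.

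*Interactions.* Fix a two-dimensional face of the cube of an uncertain shape. On this face, the *interaction* of a function $\varphi$ is
$$\varphi(00)+\varphi(11)-\varphi(01)-\varphi(10).$$
Let $\kappa_T$ and $\kappa_F$ be the interactions of $\mathbf 1_T$ and $\mathbf 1_F$, and assume that they are not both 0. The function $\varphi_l=(1-l)\mathbf 1_T-l\mathbf 1_F$ of a constraint with bound $l$ has the interaction
$$\kappa(l)=(1-l)\kappa_T-l\kappa_F .$$
After weighting it and adding rewards, its restriction to the face becomes, up to a constant, a unit reward for agreement if $\kappa(l)>0$, and for disagreement if $\kappa(l)<0$.

Give the first coordinate of the face the probability $p\in(0,1)$. We claim that all other coordinates can be given independent rational probabilities in $(0,1)$ such that the resulting bound $l$ has $\kappa(l)\ne0$.

This is clear unless $\kappa$ has a root $l_0\in(0,1)$, which is then unique. Suppose that the claim fails. Then the expectation of $\varphi_{l_0}$ vanishes for all such choices. By multilinearity,
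$$p\,\varphi_{l_0}(1,a)+(1-p)\,\varphi_{l_0}(0,a)=0$$
for every assignment $a$ to the other coordinates. Together with $\kappa(l_0)=0$, this makes $\varphi_{l_0}$ independent of the second coordinate on the face. Its sign determines membership in $T$ and $F$, so $\kappa_T=\kappa_F=0$, a contradiction. This proves the claim. By continuity, the same choice gives $\kappa(l)$ a constant nonzero sign throughout a neighborhood of $p$.

*An unsatisfiable cycle.* Suppose that $\kappa(l^*)<0$ for some rational $l^*\in(0,1)$. Apply the shape to fresh variables, and give them a rational distribution of full support that yields the bound $l^*$. Let $x,y$ be the variables of the face. This term rewards $x\ne y$.

If disequality is definable, then $\kappa(l^*)>0$ serves equally well. We attach a negated copy to the second variable of the face, extend the distribution, and call this copy $y$.

By compactness, there are rational numbers $p_0=\nu(x),p_1,\dots,p_r=\nu(y)$, with $r\ge1$, such that any two consecutive ones lie in a common neighborhood from the claim. Put $x_0=x$ and $x_r=y$. For $0<t<r$, introduce an independent variable $x_t$ with probability $p_t$.

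For each $t<r$, take a fresh variable $z_t$, and apply the shape with $(x_t,z_t)$ and with $(x_{t+1},z_t)$ on the face. Fill the remaining positions with fresh variables. Give these variables and $z_t$ the independent probabilities that belong to the common neighborhood. The two interactions then have the same nonzero sign.

Finally, add the necessary rewards. Each gadget used for them is attached at a single variable and has solutions for both of its values. So $\nu$ extends to these gadgets with full support on their solutions.

We obtain a cycle whose terms demand $x_t=x_{t+1}$ for all $t$, and also $x_0\ne x_r$. No assignment meets all these demands. A local solution does: give every variable on the cycle the probability $1/2$, and let each term mix its two rewarded tuples. This contradicts tameness.

Hence, $\kappa(l)\ge0$ for all faces and all $l\in(0,1)$. So $\kappa_T\ge0$ and $\kappa_F\le0$ on every face, which means that $\mathbf 1_T$ and $-\mathbf 1_F$ are supermodular. If disequality is not definable, this gives family 4.

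If disequality is definable, then all interactions vanish, so $\mathbf 1_T$ and $\mathbf 1_F$ are affine real functions. An affine function with values in $\{0,1\}$ depends on at most one coordinate. Since $T$ and $F$ are nonempty and disjoint, they are given by a literal and its negation. This is family 5. □
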